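# Goldberg's Densest Subgraph Method Takes Cubic Time with Dinitz's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg's method finds the maximum density $d^*$ of a graph with $m$ edges by a binary search with one flow computation per guess. Blumenstock showed that Dinitz's algorithm handles an integral guess in $\mathcal O(m^{3/2})$ time, and integral guesses suffice for the pseudoarboricity $\lceil d^*\rceil$. We determine how far this bound extends to the fractional guesses needed for $d^*$ itself. If twice the guess is a multiple of $1/q$ with $q\ge3$, the worst-case runtime of Dinitz's algorithm without dynamic trees is $\min(m^3,\sqrt q\,m^{3/2}+qm)$, up to a factor of $\mathcal O(\log m)$. The whole binary search, with every flow computed from scratch, takes $\Theta(m^3)$ time in the worst case. No tie-breaking rule avoids this effect: on one family of graphs, every shortest augmenting path algorithm uses paths of total length $\Omega(m^3/\log^2m)$. In contrast, Newton's method with Dinitz's algorithm takes $\mathcal O(m^2\log^2m)$ time.

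## 1 Introduction

**1.1 Preliminaries and Problem Definition** Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertices. Let $e(S)$ count the edges inside $S\subseteq V$. The maximum density is $d^*=\max_{S\ne\emptyset}e(S)/|S|$, and $\lceil d^*\rceil$ is the pseudoarboricity [1]. Logarithms are binary.

Goldberg's network [2] for a guess $g\geq0$ has capacity one in both directions of every edge, and arcs of capacities $c(s,v)=m$ and $c(v,t)=m+2g-\deg(v)$. The cut $\{s\}\cup S$ has capacity $mn-2(e(S)-g|S|)$. A maximum flow therefore decides whether $g\ge d^*$. We call its computation from the zero flow a *test*.

*Bisection* maintains bounds $l<d^*\le u$, initially $0$ and $2^{\lceil\log n\rceil}$. It tests the midpoint and replaces one bound by it, until $u-l<1/(n(n-1))$.

A *shortest augmenting path algorithm* repeatedly pushes the bottleneck amount along a shortest residual path, with ties broken arbitrarily. It begins by saturating the paths $s\to v\to t$, which leaves each vertex with the *balance* $\deg(v)-2g$. From then on we omit $s$ and $t$. A vertex is a *source* while its balance is positive (a *supply*) and a *sink* while it is negative (a *demand*). An arc is *open* if its residual capacity is positive. The length of a path counts edges of $G$, and the *work* of a run is the total length of its augmenting paths. We use two standard facts [3, 4].

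* **(F1)** Path lengths never decrease. We call the augmentations of length $\ell$ *phase $\ell$*. After it, no augmenting path of length at most $\ell$ exists.
* **(F2)** If $v$ lies on a shortest augmenting path, then the part before $v$ is a shortest open path from the set of sources, and the part after $v$ is a shortest open path to the set of sinks. In particular, no inner vertex is a source or a sink.

*Dinitz's algorithm* means the usual implementation, with a breadth-first search per nonempty phase and depth-first search for the paths. Adjacency lists are sorted by vertex number, so it always takes the lexicographically first shortest path. Its runtime is that of the breadth-first searches plus, up to a constant factor, its work.

**1.2 Related Work**

**Upper Bounds** Even and Tarjan [5] analyzed Dinitz's algorithm for unit capacities. Blumenstock [6] extended the analysis to almost unit capacity networks, whose source and sink arcs have arbitrary integral capacities. This gives $\mathcal O(m\min(\sqrt m,n^{2/3}))$ time for an integral guess. He also discusses non-integral guesses and cautions that flow analyses often depend on integrality [6, Appendix C]. For such guesses the general bound is $\mathcal O(n^2m)$ per test.

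Faster algorithms use other techniques, such as dynamic trees [7], parametric push-relabel [8] or almost-linear time flows [9]. Truncated blocking flows give fast approximations [10]. Our lower bounds do not apply to these. They concern the elementary exact method, which remains the standard presentation of the problem [11].

**Lower Bounds** Zadeh [12] and Galil [13] showed that the general bounds for shortest augmenting paths are tight. Their networks use freely chosen capacities. In Goldberg's network, all capacities are dictated by a simple graph and one number, and we know of no earlier superquadratic lower bound for it.

From Zadeh we take the idea of sending flow back and forth through a fixed set of narrow arcs, between terminals at increasing distances. Our main task is to make the algorithm produce the required capacities by itself. Backman and Huynh [14] use augmenting paths to carry out arithmetic for a different purpose.

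**1.3 Contributions**

* We determine the worst-case cost of a test in terms of the denominator of the guess, up to a logarithmic factor (Theorem 1.1).
* We show that bisection reaches the worst case, and that tie-breaking can save at most a factor of $\mathcal O(\log^2m)$ in the worst case (Theorem 1.2).
* We separate bisection from Newton's method, whose guesses have small denominators.

**THEOREM 1.1.** *For an integer $q\ge3$, consider a test with Dinitz's algorithm. Its worst-case runtime over all graphs with at most $m$ edges, all vertex numberings and all guesses with $2qg\in\mathbb Z$ satisfies the bounds in Table 1.*

Table 1: Worst-case runtime of one test with Dinitz's algorithm.

| Range of $q$ | Lower bound | Upper bound |
|---|---|---|
| $3\le q\le m/\log^2m$ | $\Omega(\sqrt q\,m^{3/2})$ | $\mathcal O(\sqrt q\,m^{3/2})$ |
| $m/\log^2m<q<m^2$ | $\Omega(\sqrt q\,m^{3/2}+qm)$ | $\mathcal O(qm\log m)$ |
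| $q\ge m^2$ | $\Omega(m^3)$ | $\mathcal O(m^3)$ |

**THEOREM 1.2.**

(i) *Bisection with Dinitz's algorithm runs in $\mathcal O(m^{1/3}n^{8/3})$ time. It takes $\Omega(n^3)$ time on a family of suitably numbered graphs with $m=5n/2$. Its worst-case runtime in terms of $m$ is thus $\Theta(m^3)$.*

(ii) *On a second family with $m=5n/2$, bisection performs $\Omega(n^3/\log^2n)$ work with every shortest augmenting path algorithm.*

(iii) *Newton's method with Dinitz's algorithm finds $d^*$ in $\mathcal O(nm\log^2n)$ time.*

## 2 Upper Bounds

We adapt the layer argument of [5, 6].

**LEMMA 2.1.** *If $2qg\in\mathbb Z$, every shortest augmenting path algorithm has $\mathcal O(\min(n,\sqrt{qm}))$ nonempty phases. Its work is*
$$\mathcal O\big(\min(n^2m,\ qm\log n,\ m^{1/3}(qn^2)^{2/3})\big).$$

*Proof.* Suppose the shortest augmenting path has length $\ell$, and let $V_i$ contain the vertices at residual distance $i$ from the sources. For each $i<\ell$, the arcs from $V_i$ to $V_{i+1}$ form a residual cut, and each has capacity at most two. One of these $\ell$ disjoint cuts has at most $m/\ell$ arcs. Some $i$ satisfies $|V_i|+|V_{i+1}|\le2n/\ell$, and its cut has at most $n^2/\ell^2$ arcs.

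Every augmentation carries at least $1/q$. Hence the number $A_\ell$ of augmentations of length at least $\ell$ satisfies
$$A_\ell\le2q\min(m/\ell,\ n^2/\ell^2).$$
There are at most $\ell+A_\ell$ nonempty phases, which gives the first claim for $\ell=\lceil\sqrt{qm}\rceil$.

The work is $\sum_{\ell\le n}A_\ell=\mathcal O(qm\log n)$. Each phase has at most $m+n$ augmentations, since each one saturates an arc of the level network. This gives $\mathcal O(n^2m)$. It also gives $\mathcal O(m\ell_0^2+qn^2/\ell_0)$ for every $\ell_0$, by splitting the sum at $\ell_0$. Choose $\ell_0=\lceil(qn^2/m)^{1/3}\rceil$. □

Since $n\le2m$, the upper bounds in Table 1 follow.

*Proof (Theorem 1.2, upper bounds).* Bisection tests $\mathcal O(\log n)$ integers and then one guess for each denominator $2,4,8,\dots$ up to at most $2n^2$. The last work bound of Lemma 2.1 sums to $\mathcal O(m^{1/3}n^{8/3})$. This dominates the $\mathcal O(nm\log n)$ time for breadth-first searches.

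Newton's method starts with $g_0=m/n$. The test for $g_i$ yields a set $S_i$ maximizing $h_i=e(S_i)-g_i|S_i|$. The method stops if $h_i=0$ and otherwise sets $g_{i+1}=e(S_i)/|S_i|$. We recall the standard iteration bound [15]. Optimality of $S_i$ gives
$$h_{i+1}/h_i+|S_{i+1}|/|S_i|\le1,$$
so $h_i|S_i|$ drops by a factor of at least four per step. While positive, it lies in $[1/n,mn]$. There are thus $\mathcal O(\log n)$ tests. Each has $q\le n$ and takes $\mathcal O(nm\log n)$ time. □

## 3 Graphs with Prescribed Balances

All lower bounds use a guess $g=(5-\delta)/2$ with $0<\delta<1$. We call the amount $\delta$ a *drop*.

For a graph $H$ and $\beta:V(H)\to\mathbb Z$, let $N(H,\beta,\delta)$ be the network with unit edge capacities and initial balances $\beta(v)+\delta$. If $\deg(v)=5+\beta(v)$ for all $v$, this is Goldberg's network. We call $(H,\beta)$ *routable* if for $\delta=0$ some flow cancels all balances. In our constructions, $\beta(v)=0$ unless stated otherwise. Such a vertex is a source of one drop.

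A *block* is $K_7$ minus a two-edge path and two further edges, all three vertex-disjoint. It has one vertex of degree four and six of degree five. To *attach* it to $v$ means to join $v$ to the vertex of degree four.

**LEMMA 3.1.** *Suppose that $\pi(v):=5+\beta(v)-\deg_H(v)\in\{0,\dots,5\}$ for all $v$.*

(a) *There is a graph $G$ on $6|V(H)|$ vertices on which Dinitz's algorithm, for the guess $(5-\delta)/2$, performs six copies of its run on $N(H,\beta,\delta)$.*

(b) *Attaching $\pi(v)$ blocks to each $v$ gives a graph $G$ whose Goldberg network for this guess is $N(G,\beta,\delta)$.*

*In both cases, $d^*(G)=m/n=5/2$ if $(H,\beta)$ is routable.*

*Proof.* For (a), take six copies of $H$, each numbered in the order of $H$. Join the copies of $v$ by $\pi(v)$ disjoint perfect matchings of $K_6$. Their degree becomes $5+\beta(v)$.

Suppose that a phase starts with equal flows in all copies and no flow on the matchings. Deleting the matching edges from an augmenting path gives an augmenting walk in $H$, so no shortest path uses them. The level network consists of six disjoint copies, and the same blocking flow is found in each. Induction proves (a). In (b), all degrees are $5+\beta(v)$ by construction.

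Routability gives $d^*\le5/2$. It also gives $\sum_v\beta(v)=0$, so the average degree is five. □

## 4 Sending Flow Back and Forth

**DEFINITION 4.1.** *A* frame *with parameters $k,r,L$ is a pair $(H,\beta)$ of the following form.*

* *The* gate *has two* hubs *$x,y$ with $\beta=k$, and $k$* valves *$x\,o_j\,o_j'\,y$ with $\beta(o_j)=\beta(o'_j)=-1$. To adjust degrees, one cycle runs through all $o_j$ and another through all $o_j'$.*
* *The remaining vertices form two* parts *$H^+$ and $H^-$, which are adjacent to the rest of the graph only at the hubs.*
* *Each part contains two disjoint paths, the* spines, *starting at $x$ and $y$. They carry* tokens *$z_1,\dots,z_{2r}$. The token $z_p$ lies $L+4p$ edges along the spine of $x$ if $p$ is odd, and of $y$ if $p$ is even. We call this hub its* side.
* *The distance in $H$ from $z_p$ to its own hub is $L+4p$. Every shortest path to the other hub passes through its own hub and then a valve.*

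*A vertex is* remote *if its distance from both hubs is at least $L+8r-4$.*

In our frames, the only sinks adjacent to a hub are valve vertices. In phase 1, each hub therefore pushes $1-\delta$ into every valve and keeps $k+1$ drops. Each valve can then be entered by just one more drop from either hub.

The next lemma shows that suitably charged tokens force much flow through the valves.

**LEMMA 4.1.** *Let $F,F',D$ be positive integers with $k=8D$, $rF'\ge20D$ and $rD\delta\le1/4$. Suppose the following holds at the end of some phase, with amounts measured in drops.*

(a) *No path has met a hub since phase 1, and every spine edge carries at most $D$.*

(b) *All sinks are tokens or remote vertices of $H^-$. The sources other than the hubs, the tokens of $H^+$ and the remote vertices of $H^+$ hold at most $D$ in total.*

(c) *The tokens of $H^+$ have supplies in $[F,F']$, and those of $H^-$ have demands in $[8F',D]$. In each part, the absolute differences between the amounts at $z_{2i-1}$ and $z_{2i}$ sum to at most $D$.*

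*Then every continuation by shortest augmenting paths performs work at least $rFL/2$.*

*Proof.* We measure in drops. Note that $D\ge8F'$, so $r\ge160$.

Let $\mu_j$ be the net flow through valve $j$ from $x$ to $y$ since phase 1, and let $\mu=\sum_j\mu_j$. The arcs entering valve $j$ have residual capacities $1-\mu_j$ and $1+\mu_j$. Its other arcs are always open, so shortest paths never use the two cycles. A path through a valve carries at most two drops. If $|\mu|<k$, the gate can be crossed in both directions.

Call a path *main* if it starts at a hub, or at a token or remote vertex of $H^+$. All other paths carry at most $D$ in total. Consider the period until $z_1,\dots,z_{2r-2}$ of $H^+$ are exhausted. We prove two statements by simultaneous induction over its augmentations.

(I) The spines are open in both directions, $|\mu|<k$, and at most $3r/8$ tokens of $H^-$ are saturated.

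(II) Each main path starts at a hub or at the first unexhausted token of $H^+$, and ends at the first unsaturated token of $H^-$. It crosses the gate if and only if its ends are on different sides.

*(I) implies (II) for the next path.* By (I), the residual distances between tokens and hubs equal those in $H$. For either hub, the distance to $z_p$ lies in $[L+4p,L+4p+3]$. It increases strictly with $p$, and for $p\le2r-2$ it is smaller than the distance to any remote vertex. A main path contains a hub, so (F2) determines its ends as claimed.

If both ends are on one side, the route through their common hub is shorter than any route through the other hub. Otherwise, a hub on the path is on the side opposite to one end. The path then crosses the gate by Definition 4.1.

*(II) for all earlier paths implies (I).* The total flow in the period is at most
$$D+2(k+1)+2rF'\le3rF'.$$
It saturates at most $3r/8$ tokens of $H^-$. A spine edge carries at most $D+3rF'\le rD$ drops, which is less than one unit.

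Let $S_x,S_y$ be the main flow that started on each side, and $T_x,T_y$ the main flow that ended there. Tokens are used in order, so
$$|S_x-S_y|\le(k+1)+D+F',\qquad|T_x-T_y|\le3D.$$
The terms in the first bound come from the hubs, the finished pairs and the current pair. The second bound allows $D$ each for the finished pairs, the current pair and the paths that are not main.

Main paths contribute $S_x-T_x=\frac12((S_x-S_y)-(T_x-T_y))$ to $\mu$. Hence
$$|\mu|\le\tfrac12(k+1+4D+F')+D<8D=k.$$

*Counting.* The first $r-1$ pairs $z_{2i-1},z_{2i}$ of $H^+$ are drained in disjoint time intervals. In at least $r-1-3r/8\ge r/2$ of these intervals, no token of $H^-$ becomes saturated. Both tokens of such a pair send all their supply to the same sink, so one of them sends it through the gate. This takes at least $F/2$ paths, each of length at least $2L$. □

For a cubic bound we need $\Theta(n)$ tokens with $\Theta(n)$ drops each. We cannot simply collect these drops from vertices, since there are only $n$ vertices. The next two sections obtain them as remainders of unit supplies and demands.

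## 5 Lower Bounds for Dinitz's Algorithm

**5.1 Large Denominators**

**PROPOSITION 5.1.** *Let $500\le r\le R/4-1$. There is a numbered graph with $20R\le n=\mathcal O(R)$ and $d^*=m/n=5/2$ on which Dinitz's algorithm performs work at least $rR^2$ for every guess $(5-\delta)/2$ with $0<\delta\le1/(400rR)$.*

*Proof.* Put $L=R$, $D=100R$ and $k=8D$. We extend each of the four spines separately. Let $\sigma=1$ and $B=R$ for a spine of $H^+$, and let $\sigma=-1$ and $B=17R$ for a spine of $H^-$. Denote its tokens by $v_1,\dots,v_r$, with the spine ending at $v_r$. Put $j_i=B+4i$ and $M=j_r+4\le B+R$. Add the following.

* A *rail*: the path $\bar a_0a_1\bar a_1a_2\dots\bar a_{M-1}a_M$, with $\beta(a_j)=1$ and $\beta(\bar a_j)=-1$.
* A *collector*: a path through $u_1,w_1,u_2,\dots,u_r,w_r$, with four edges between consecutive named vertices.
* *Rungs*: the edges $v_ia_{j_i}$ and $\bar a_{j_i}u_i$ if $\sigma=1$, and the edges $u_ia_{j_i}$ and $\bar a_{j_i}v_i$ if $\sigma=-1$.

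Set $\beta(v_i)=\beta(w_i)=\sigma$, $\beta(u_1)=-\sigma$, and $\beta(u_i)=-2\sigma$ for $i>1$. Number the rail and the collector from left to right. The graph has $\Theta(R)$ vertices, including $1600R$ valve vertices, and satisfies the degree condition of Lemma 3.1.

*It is a frame.* Rungs recur every eight edges on the spine, the rail and the collector. We can therefore assign heights that increase by one along each of these paths, agree at the ends of each rung, and are zero at the hub. Heights bound distances from the hub from below, and $w_r$ is higher than $v_r$. Since the extension is attached at one hub only, Definition 4.1 holds and $w_r$ is remote.

*It is routable.* Each hub serves its valve vertices, and each $a_j$ serves $\bar a_{j-1}$. For $\sigma=1$ and $i<r$, send a unit from $v_i$ to $u_i$ over the edge $a_{j_i}\bar a_{j_i}$, and one from $w_i$ to $u_{i+1}$. Also send a unit from $w_r$ to $u_r$, and one from $v_r$ to the hub. For $\sigma=-1$, exchange the start and end of each of these routes, still using $a_{j_i}\bar a_{j_i}$. The units at the hubs cancel.

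*The rail.* In phase 1, the $a_j$ are processed from left to right, and each prefers its left neighbor. By induction, $a_j$ saturates $\bar a_{j-1}$ with $1-(2j-1)\delta$ and, for $j<M$, sends its remaining $2j\delta$ to $\bar a_j$. All rail vertices now have balance zero, except that $a_M$ keeps $2M\delta$. The arc $(a_j,\bar a_j)$ has residual capacity $1-2j\delta$.

*Up to phase 3.* The three inner vertices of each four-edge collector segment send their drops to the end of the segment that is a sink. In phase 3, the amount $1-2j_i\delta$ flows along the three-edge path between $v_i$ and $u_i$ and saturates its rail edge. The only other augmentations up to phase 3 move single drops from spine vertices of $H^-$ to tokens.

*Phase 4 for $\sigma=1$.* The demand of $u_1$ is $(2j_1-4)\delta$, and that of $u_i$ is $1+(2j_i-7)\delta$ for $i>1$. In order, each $w_i$ saturates $u_i$ with an amount $\xi_i$ and, if $i<r$, sends its remaining supply to $u_{i+1}$. Here
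$$\xi_1=(2j_1-4)\delta,\qquad\xi_{i+1}=\xi_i+(2j_{i+1}-8)\delta.$$

*Phase 4 for $\sigma=-1$.* The supply of $u_1$ is $(2j_1+1)\delta$, and that of $u_i$ is $1+(2j_i+1)\delta$ for $i>1$. The demand of $w_i$ is $1-7\delta$ for $i<r$. In order, each $u_i$ saturates $w_{i-1}$, if $i>1$, and sends its remaining supply $\xi_i$ to $w_i$. Here
$$\xi_1=(2j_1+1)\delta,\qquad\xi_{i+1}=\xi_i+(2j_{i+1}+8)\delta.$$

In both cases $4\delta\le\xi_i\le2rM\delta<1/10$. All these amounts thus fit through the collector edges, whose residual capacity is at least $1-3\delta$. Afterwards, $w_r$ is the only collector vertex with nonzero balance.

*Applying Lemma 4.1.* After phase 4, a token $v_i$ of $H^+$ has a supply of $2j_i+1\in[2R,4R]$ drops. A token of $H^-$ has absorbed at most eight drops from the spine. Its demand lies in $[2j_i-9,2j_i-1]\subseteq[32R,D]$, and the differences within pairs sum to at most $8r\le D$.

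The other spine vertices hold at most $12R$ drops, and the four rail ends at most $80R$. Spine edges carry at most four drops, and the hubs are too far from any sink to have been used since phase 1. Lemma 4.1 applies with $F=2R$ and $F'=4R$ and gives work at least $rR^2$. Lemma 3.1(a) turns $H$ into the required graph. □

*Proof (Theorem 1.2(i), lower bound).* Take $r=\lfloor R/4\rfloor-1$. The final lower bound $l$ of bisection is a tested guess with $0<d^*-l<1/(n(n-1))$. It corresponds to
$$\delta<4/n^2\le1/(100R^2)\le1/(400rR).$$
This single test performs $\Omega(n^3)$ work. □

**5.2 Small Denominators**

**PROPOSITION 5.2.** *For $3\le q\le m/960$, there is a numbered graph with at most $m$ edges on which Dinitz's algorithm takes $\Omega(\sqrt q\,m^{3/2})$ time for the guess $(5-1/q)/2$.*

*Proof.* Put $J=\lfloor\sqrt{m/(15q)}\rfloor\ge8$. Let $H$ consist of $J$ disjoint paths, the $j$-th with vertices $0,\dots,jq-1$ numbered in this order. Set $\beta=-1$ on the multiples of $q$. Lemma 3.1(a) gives a graph with at most $15J^2q\le m$ edges.

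Let $a=\lfloor q/2\rfloor$ and $a'=q-1-a\ge q/4$. Each sink has a demand of $q-1$ drops. Up to phase $a$, it absorbs $a$ drops from its right and, unless it is vertex $0$, $a'$ drops from its left. Ties go to the left.

On each path, only vertex $0$ and the last $a'$ vertices now have nonzero balance. Every leftward arc has residual capacity above $a'$ drops. Hence all lengths $jq-a',\dots,jq-1$ occur, for every $j$.

The indices $J/4<j\le J/2$ give $\Omega(Jq)$ phases of length at least $Jq/8$. In each, the breadth-first search visits $\Omega(Jq)$ vertices on each of at least $J/2$ longer paths. The total is $\Omega(J^3q^2)$. □

*Proof (Theorem 1.1, lower bounds).* For $q\le m/960$, we have $qm\le\sqrt q\,m^{3/2}$ and use Proposition 5.2. Otherwise $\sqrt q\,m^{3/2}=\mathcal O(qm)$. Apply Proposition 5.1 with $\delta=1/q$, $R=\lfloor\varepsilon m\rfloor$ and
$$r=\min(\lfloor q/(400R)\rfloor,\ \lfloor R/4\rfloor-1).$$
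For a small absolute constant $\varepsilon$ and large $m$, the graph has at most $m$ edges and $r\ge500$. The work is $\Omega(\min(qm,m^3))$. □

## 6 Arbitrary Tie-Breaking

The rail depends on the order of augmentations within a phase. We now replace it by a gadget whose steps are ordered by their lengths.

**6.1 Doubling a Residual Capacity** Put $\ell_j=8j+14$. A *doubler of depth $J$* has stages $j=0,\dots,J$. Stage $j$ is a path of length $\ell_j$, its *trunk*, from $c_j$ with $\beta=1$ to $d_j$ with $\beta=-1$. Of the six middle edges of the trunk, the first and the last are *marked*. The *tail* of a marked edge is its end nearer to $c_j$, and the other end is its *head*.

For $j<J$, paths of length $4j+10$, the *legs*, join $c_{j+1}$ to both tails of stage $j$, and both heads to $d_{j+1}$. This creates two *bridges* from $c_{j+1}$ to $d_{j+1}$. Each consists of a leg, a marked edge and a leg, and has length $\ell_{j+1}-1$.

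Stage $J$ also has legs of length $4J+10$. Those at the tails end in a vertex $b$ with $\beta=1$. Those at the first and second head end in separate vertices $f$ and $f'$ with $\beta=-1$. Put $\Lambda=\ell_{J+1}$, so the last two bridges have length $\Lambda-1$.

The idea is as follows. Suppose both marked edges of a stage have residual capacity $\rho$. The next stage sends $2\rho$ over its bridges and then only about $1-2\rho$ along its trunk. This leaves a residual capacity of about $2\rho$ there.

**6.2 The Graph** Let $r=2^h$ with $h$ even. The part $H^+$ consists of its two spines, with $\beta=1$ on the tokens, and $r$ doublers of depth $J^+$. They are connected by paths that we call *links*.

* In doubler $i$, links of length $\Lambda$ join $f$ to $z_{2i-1}$ and $f'$ to $z_{2i}$.
* The vertices $b$ of the doublers are, in order, the leaves of a complete binary tree. A tree node of height $t<h$ is joined to its parent by a link of length $2^t\Lambda$. Tree nodes have $\beta=1$ at even heights and $\beta=-2$ at odd heights.

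The part $H^-$ is built in the same way with depth $J^-$, and then $\beta$ is negated. There we exchange the names $c_j$ and $d_j$, and the terms tail and head. Its doublers then look as before, except that the last bridges lead from two sources to one sink.

Finally, add the gate and attach blocks as in Lemma 3.1(b), whose degree condition holds. Blocks at the hubs count as part of $H^+$. Let $N$ be the number of vertices in the two parts; it does not depend on $k$.

*This is a frame.* Consider a path that leaves the spines at $z_p$ and returns at $z_{p'}$. Let $t$ be the height of the lowest common ancestor of their doublers. Then $|p-p'|<2^{t+1}$, whereas the path has length at least
$$2\Lambda+2(2^t-1)\Lambda\ge4|p-p'|+4.$$
No shortest path from a token to a hub makes such a detour. The roots of the trees are remote, since $(r-1)\Lambda\ge8r$.

*It is routable.* The hubs serve the valves. In $H^+$, each $c_j$ serves $d_j$ along the trunk, each token serves its $f$ or $f'$, and each non-root tree node of even height serves its parent.

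The unit at the root goes down the tree to a leaf, and along a leg to the tail of the second marked edge. It continues backwards along the trunk to the head of the first, and through $f$ and its token to $x$. Every edge of this route was unused or used in the opposite direction. In $H^-$, use the reverse of the corresponding flow.

**6.3 Analysis** Let *dust* mean the initial supply of vertices with $\beta=0$, together with the supply left at any $c_j$ once $d_j$ is saturated. Let $n_j$ count the vertices in stages $0,\dots,j$ of a doubler, including the legs leaving stage $j$ and all attached blocks. Then $n_j=\mathcal O((j+1)^2)$. Fix an absolute constant
$$K\ge\sum_j(n_j+1)2^{-j}.$$

The next two lemmas hold for every shortest augmenting path algorithm. Their proofs are in Appendix A.

**LEMMA 6.1.** *Suppose $K2^J\delta\le1/4$. For each $j\le J$, the vertex $d_j$ becomes saturated in phase $\ell_j$. At that moment, both marked edges of stage $j$ have residual capacities from tail to head between $2^j$ and $K2^j$ drops, and these differ by at most $n_j$ drops. The supply left at $c_j$ is two drops plus the dust absorbed by $d_j$.*

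Thus the doublers only relocate dust, and every vertex continues to account for one drop.

**LEMMA 6.2.** *Suppose that in both parts $2^J\ge4N$, $rK2^J\delta\le1/4$ and $r\Lambda<L$. Consider the end of the phase given by the length of the longest link, and measure amounts in drops.*

* *Apart from at most $N$ drops of dust, only the hubs, tokens and roots have nonzero balance.*
* *Tokens of $H^+$ have supplies in $[2^{J^+},K2^{J^+}+N]$, and tokens of $H^-$ have demands in $[2^{J^-}-N,K2^{J^-}]$. In each part, the differences within pairs sum to at most $2N$.*
* *Spine edges carry at most $N$, and no path has met a hub since phase 1.*

*Proof (Theorem 1.2(ii)).* Let $R$ be large and $L=R$. Let $r$ be the largest power of four not exceeding $R/\log^2R$. For a constant $\kappa$, put
$$J^+=\lceil\log R\rceil+\kappa,\qquad J^-=J^++\kappa.$$
A part has $\mathcal O(L+rJ^2+r\Lambda\log r)$ vertices. Once $R$ is large enough that $J^-\le2\log R$, we have $N\le CR$ for an absolute constant $C$. Choose $\kappa$ with $2^\kappa\ge\max(4C,32K)$, and set
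$$F=2^{J^+},\qquad F'=2KF,\qquad D=K2^{J^-},\qquad k=8D.$$
These quantities and $n$ are all $\Theta(R)$. Moreover, $F\ge4N$ and $2^{J^-}-N\ge8F'$. For large $R$, we also have $r\Lambda<L$ and $rF'\ge20D$.

As in Section 5.1, bisection tests a guess with $0<\delta<4/n^2$. Since $rD=\mathcal O(R^2/\log^2R)$, this guess satisfies $rD\delta\le1/4$ for large $R$. Lemma 6.2 now establishes the hypotheses of Lemma 4.1. The work is at least $rFL/2=\Omega(n^3/\log^2n)$. □

## 7 Conclusion and Outlook

The $\mathcal O(m^{3/2})$ bound for almost unit capacity networks does not extend to exact density computation. It degrades with the denominator of the guess, and at the precision bisection requires, its exponent doubles.

Two known reductions do not help on the graphs of Theorem 1.2. Their minimum degree is three, so the degree-based preprocessing of [6] removes nothing. For $g<d^*$, the unique minimum cut has all vertices on the source side, so discarding the other side after a test [16] removes nothing either. The lower bounds also survive starting bisection at $l=m/n$ if we add a disjoint $K_5$.

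The lower bounds do not cover variants that reuse flows between tests, or that raise $l$ to the density of the subgraph found. Our constants are large, so we make no claim about instances of practical size. It remains open whether the logarithmic gaps can be closed, and whether dense graphs can make bisection slower than cubic in $n$.

## A Arbitrary Tie-Breaking

The *sign* of a vertex is the sign of its value $\beta$. Blocks contain no sinks and provide no shortcuts, so they only contribute dust.

*Proof (Lemma 6.1).* Call $c_j,d_j$ the terminals of stage $j$, and $b,f,f'$ the terminals of stage $J+1$. The terminals of stage $j+1$ separate the earlier stages from the rest of the graph. A path to them from $c_j$ or $d_j$ contains at least $4j+4$ trunk edges and a leg, so its length is at least $\ell_j$. It needs a further edge if its ends have opposite signs. We obtain:

(A.1) Every path from $c_j$ or $d_j$ to a vertex of opposite sign in a later stage, or outside the doubler, is longer than $\ell_j$.

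Assume the lemma for the stages before $j$. Consider the time up to the end of phase $\ell_j$ during which $d_j$ is a sink. Apply (A.1) to $j$ and to the earlier stages. It shows that $c_j$ sends flow only to $d_j$, and that $d_j$ receives only dust and flow from $c_j$.

Hence $c_j$ remains a source. Once $d_j$ is saturated, $c_j$ holds two drops plus the dust absorbed by $d_j$. This dust comes from within distance $\ell_j$ and amounts to at most $n_j$ drops.

*The trunk.* We claim that any path meeting the trunk at a vertex other than $c_j$ follows it to $d_j$. By induction over the augmentations, the trunk carries only flow ending at $d_j$. This is less than one unit, so the trunk is open.

By (F2), the path cannot continue through $c_j$. From a tail, the trunk reaches $d_j$ in at most $4j+10$ edges, while any route to a sink over the leg is longer. From a head, the trunk needs at most $4j+9$ edges and the leg at least $4j+10$. This proves the claim.

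It follows that $d_j$ is saturated by the end of phase $\ell_j$. At that moment, the residual capacity of a marked edge is one drop plus the amount that reached $d_j$ without using this edge. The two capacities differ only by dust that entered the trunk between the marked edges. For $j=0$, they lie in $[1,n_0+1]$ drops, and $d_0$ is saturated no earlier than phase $\ell_0$ because dust alone cannot fill it.

*The bridges.* Let $j\ge1$, and let $\rho,\rho'$ be the residual capacities, in drops, that stage $j-1$ left behind. After $d_{j-1}$ is saturated, any path reaching a head of stage $j-1$ continues along the leg to $d_j$. Indeed, this is the unique shortest route to a sink, and it is open because $d_j$ has received less than one unit. So the marked edges of stage $j-1$ are crossed only forwards, and all flow crossing them goes over a leg to $d_j$.

The trunk and the two bridges are the only paths of length at most $\ell_j$ from $c_j$ to $d_j$. Before phase $\ell_j$, the vertex $d_j$ thus receives at most $\rho+\rho'+n_j\le K2^j$ drops and remains a sink. The same bound holds for the flow on the legs leaving $c_j$, so these are open too.

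By (F1), both bridges are blocked after phase $\ell_j-1$. Their marked edges must therefore be saturated, and $d_j$ has received at least $\rho+\rho'$ drops without using its trunk. Each new residual capacity lies in
$$[\rho+\rho'+1,\ \rho+\rho'+n_j+1].$$
The bounds $2^j$ and $K2^j$ follow by induction and the choice of $K$. □

*Proof (Lemma 6.2).* Call the tokens, the tree nodes and the vertices $f,f'$ *nodes*. The *deadline* of $f$ and $f'$ is $\Lambda$. The deadline of a non-root tree node is the length of the link to its parent. Tokens and roots have an infinite deadline. We first show:

(A.2) A path between two nodes of opposite signs in one part is a bridge, is a link, or is longer than the smaller of their deadlines.

There are three cases.

* A path from $f$ or $f'$ to a node of opposite sign either contains a link or stays in the doubler. In the latter case it is a bridge or has length at least $\Lambda+2$.
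* A path between tree nodes of heights $t<t'$ contains a link between heights $t$ and $t+1$, whose length is the deadline at height $t$.
* A path from a tree node of odd height $t$ to a token contains a link for every height below $t$, a link to a token, and a leg. Its length exceeds $(2^t-1)\Lambda+\Lambda$.

This proves (A.2). All finite deadlines are smaller than $L$, so up to the last of them no path meets a hub after phase 1, and the parts do not interact. By (A.1) and Lemma 6.1, nodes send nothing to the $d_j$ and receive only dust from the $c_j$.

We now show, by induction over the phases, that each node with a finite deadline reaches balance zero in that phase. Given this for earlier phases, (A.2) implies that nodes exchange flow only over bridges and links. Apart from that, they only receive dust.

Let $\varphi_p$ be the residual capacity that Lemma 6.1 gives for the marked edge of stage $J$ belonging to $z_p$. The bridge argument from that lemma applies once more, with $N$ bounding the dust. By the end of phase $\Lambda-1$, exactly $\varphi_p$ has crossed this edge to the sink of its bridge. By (F1), no bridge is used as an augmenting path again.

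We first compute the balances in $H^+$ while ignoring dust and the nodes' own drops.

* After the bridges are used, the vertex $f$ or $f'$ of $z_p$ has balance $-(1-\varphi_p)$. In phase $\Lambda$, the token saturates it and keeps $\varphi_p$.
* For a tree node, let $Y$ be the sum of the $\varphi_p$ in the doublers below it. A leaf has balance $1-Y$ after its bridges are used. Inductively, a node that has absorbed the balances of its children has balance $-Y$ at odd height and $1-Y$ at even height.

In $H^-$, all signs are reversed. In both parts, $\varphi_p$ and $Y$ lie in $[4N\delta,1/2]$.

Now include the ignored drops. A node's own drop raises its balance by $\delta$. Dust delivered to a node raises that node's balance, unless it used up capacity of a marked edge of stage $J$ before that bridge was blocked. In that case the source of the bridge sends correspondingly less, and its balance is raised instead. Each such correction is passed on with the node's balance to its token or parent. Every balance therefore exceeds the value above by between $0$ and $N\delta$, and the corrections at all tokens sum to at most $N\delta$.

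These corrections change no sign. At its deadline, a node thus has the opposite sign to its token or parent, and the latter can absorb the balances of all nodes linked to it from below. Including dust, no link has to carry more than $1-4N\delta+2N\delta<1$. By (F1), the node reaches balance zero in that phase, which completes the induction.

The bounds on the tokens follow from those on $\varphi_p$. The differences $|\varphi_{2i-1}-\varphi_{2i}|$ are at most $n_J$ drops each, so they sum to at most $N$ drops. The corrections add at most $N$ more. Only dust has used the spines, and at most $N$ drops of dust remain. □
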